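# Local Updates under Over-Parameterization: Sharp Communication Complexity without Data Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is saved by local updates in decentralized gradient descent (DGD) when the model can fit the data of all agents. For convex losses with a common minimizer, we characterize the number of rounds up to an absolute constant on every instance. The characterization covers every number of local steps and both exact and stochastic gradients. For separable classification with margin $\gamma$, including two-layer neural networks, $O(H/\gamma^2)$ rounds suffice for any target loss under arbitrary heterogeneity. Here $H$ is the commute time of the network, and the threshold is sharp. Finally, we settle whether the heterogeneity $\delta$ must be smaller than the Polyak–Łojasiewicz (PL) constant $\mu$, a question of Wu, Li and Sun. For convex local losses the condition can be dropped. In general it marks a phase transition: no communication is needed if $\delta<\mu$, whereas for any fixed $\delta/\mu>1$ every first-order protocol needs $\Omega(\frac L\mu\log\frac1\varepsilon)$ rounds, however many local steps it takes.

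## I. Introduction

Suppose that $m\ge2$ agents on a connected graph wish to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ can access $f_i$. In local DGD, each agent takes $K$ gradient steps on its own loss and then averages its model with its neighbors. On the complete graph this is FedAvg, or local SGD.

Most explanations of why local steps save communication assume that the $f_i$ are similar. Wu, Li and Sun [1] gave such an explanation for over-parameterized models, where the $f_i$ share a minimizer. Let $f$ be $L$-smooth, $\beta$-weakly convex and $\mu$-PL, and let $1-\rho$ be the spectral gap. They proved that

$$\tilde O\Big(\frac{L}{\mu K\zeta}+\frac1{1-\rho}+\frac{\beta+\rho^2L}{\mu(1-\rho)^2\zeta^2}\Big),\qquad \zeta=1-\frac{\delta^2}{\mu^2},\tag{2}$$

rounds suffice if the second-order heterogeneity satisfies $\delta<\mu$. They asked whether this condition can be removed, and they named neural networks as a further goal.

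The condition is restrictive. When $\delta<\mu$, a single agent can minimize $f$ without communicating at all (Section III-C). The cases that require collaboration therefore raise two questions:

*What determines the benefit of local updates in the over-parameterized regime?*

*Can the benefit be large when the agents' data are not similar at all?*

### A. Summary of contributions

- **A sharp rate for every instance.** For convex losses with a common minimizer, local DGD with step size $\eta$ halves its error in $\Theta(1/\lambda(\eta K))$ rounds, where $\lambda$ is an explicit Rayleigh quotient (Theorem 1). The step size need not shrink with $K$, the heterogeneity or the spectral gap.

- **The role of heterogeneity.** For convex local losses we obtain the tight bound $\tilde O\big(\frac{L}{\mu K}+\frac{1+\delta^2/\mu^2}{1-\rho}\big)$ with no restriction on $\delta$ (Theorem 2). For regression with linearly independent samples, similarity is an obstacle: $\Omega(m\|\nabla^2f\|^2/\delta^2)$ rounds are needed for every $K$ (Theorem 3).

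- **A fixed number of rounds for separable data.** Under arbitrary heterogeneity, $R$ rounds give logistic loss $\tilde O(T^{-1+\theta})$, where $T=\eta KR$ and $\theta=O(\sqrt{H/(\gamma^2R)})$. The threshold $R\asymp H/\gamma^2$ is sharp (Theorem 4). The upper bound covers ReLU networks of polylogarithmic width and leaky-ReLU networks of any width.

- **A phase transition under the PL condition.** Without convex local losses, local DGD gains nothing from local steps already at $\delta=\mu$. For $\delta>\mu$, no first-order protocol does (Theorem 5).

### B. Related works

*Similarity.* Second-order similarity underlies recent analyses of local SGD [2], [3] and near-optimal decentralized methods [4]. These give worst-case bounds over a class, and they show no gain from local steps when $\delta$ is of order $L$.

*Interpolation.* Koloskova et al. [5] scale the step size by $1/K$, so their round bound does not improve with $K$. Qin et al. [6] use a step size independent of $K$ together with the distance to a common minimizer, as we do. Their decentralized linear rate needs every $f_i$ to be strongly convex. Spectral descriptions of local methods are known for quadratics with a server [7], [8], and angles between row spaces govern projection-based linear solvers [9]. Our energy is a form of the DGD penalty function of [10]. Our upper bound follows the pattern of Fejér monotonicity plus regularity [11]. The new point is that this energy, evaluated at the total step $\eta K$, controls the method from both sides.

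*Separable data.* The closest results are those of Crawshaw, Woodworth and Liu [12], [13]. For local GD with a server, [13] proves a rate $O(1/(\eta KR))$ after an initial phase of $\tilde O(\eta Km)$ rounds. As this phase grows with $K$, the guarantee requires about $\varepsilon^{-1/2}$ rounds for loss $\varepsilon$. Theorem 4 removes the dependence on $\varepsilon$.

Round bounds independent of $\varepsilon$ are known for other algorithms, such as the distributed perceptron [14] and gradient descent with loss-adaptive steps [15]. Our proof uses the comparator and perceptron arguments of [16], [17]. Analyses of FedAvg for wide networks [18], [19] prove convergence without a gain from $K$, while [20] shows a gain in a particular data model. To our knowledge, Corollary 1 is the first such gain for neural networks under an arbitrary split of the data.

*Lower bounds.* The bound $\Omega(\frac L\mu\log\frac1\varepsilon)$ for PL functions is due to [21]. It was extended to networks, without a heterogeneity constraint, in [22]. We use the alternating chains of [23] and the random rotation of [24]. The new ingredient is a chain whose heterogeneity is arbitrarily close to its PL constant.

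*Notations.* A configuration $X\in\mathbb R^{m\times d}$ has rows $x^i$ and mean row $\bar x$. It is *consensual* if its rows are equal. Vectors carry the Euclidean norm and configurations the Frobenius norm. We write

$$F(X)=\sum_i f_i(x^i),\qquad S(X)=\sum_i\|x^i-\bar x\|^2 .$$

## II. Preliminaries: DGD with local updates

In round $r$, starting from $X_{r,0}=X_r$, the agents compute

$$x^i_{r,k+1}=x^i_{r,k}-\eta\nabla\ell^i_{r,k}(x^i_{r,k})\quad(0\le k<K),\qquad Z_r=X_{r,K},\qquad X_{r+1}=WZ_r .$$

The sampled losses $\ell^i_{r,k}$ are independent and have mean $f_i$. Exact gradients correspond to $\ell^i_{r,k}=f_i$. Our $K$ is $K+1$ in the notation of [1]. We put $t=\eta K$.

**Assumption 1.** $W$ is supported on the graph, $W\mathbf 1=W^\top\mathbf 1=\mathbf 1$, and $\rho:=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$.

Assumption 1 holds throughout. We call $W$ *lazy* if it is symmetric and positive semidefinite. Laziness is needed only for lower bounds. Define

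$$Q(X)=\|X\|^2-\|WX\|^2 .$$

This quadratic form is unchanged by adding a consensual configuration, and

$$(1-\rho^2)S(X)\le Q(X)\le S(X)\le\|X\|^2.\tag{3}$$

**Assumption 2.** Every sampled loss is convex, $L$-smooth and nonnegative, and $\mathcal X^\star=\{x:f(x)=0\}$ is nonempty.

For exact gradients, this says that the $f_i$ are convex, smooth and share a minimizer, with their minimum values shifted to zero. Let $d(x)$ be the distance from $x$ to $\mathcal X^\star$. Let $\mathrm{dist}(X)$ be the distance from $X$ to the consensual configurations with rows in $\mathcal X^\star$, so that

$$\mathrm{dist}^2(X)=m\,d(\bar x)^2+S(X).$$

**Assumption 3.** We have $\min f=0$, and for all $x$ and $i$,

$$\|\nabla f(x)\|^2\ge2\mu f(x),\qquad\|\nabla f_i(x)-\nabla f(x)\|\le\delta\,d(x).$$

These are the PL and restricted heterogeneity conditions of [1, Assumptions 6 and 8]. For smooth $f$, the PL condition implies $f(x)\ge\frac\mu2d(x)^2$ and $\|\nabla f(x)\|\ge\mu\,d(x)$ [25].

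## III. Main results

### A. Convex losses with a common minimizer

Define

$$E_t(X)=tF(X)+Q(X),\qquad\lambda(t)=\min\Big\{1,\ \inf_{\mathrm{dist}(X)>0}\frac{E_t(X)}{\mathrm{dist}^2(X)}\Big\}.$$

Let $R_{1/2}$ be the least $R$ such that $\mathbb E\,\mathrm{dist}^2(X_R)\le\frac14\mathrm{dist}^2(X_0)$ for every $X_0$.

**Theorem 1 (Sharp rate).** *Under Assumption 2, for every $K\ge1$ and $\eta\le1/(2L)$,*

$$\mathbb E\,\mathrm{dist}^2(X_R)\le\big(1+\lambda(\eta K)/14\big)^{-R}\,\mathrm{dist}^2(X_0).$$

*If $W$ is lazy, then*

$$\frac1{8\lambda(\eta K)}\le R_{1/2}\le\frac{22}{\lambda(\eta K)}.$$

**Communication-computation tradeoff.** The function $\lambda$ is an infimum of nonnegative, nondecreasing affine functions, so it is nondecreasing and concave. Up to absolute constants, additional local steps therefore never hurt, and their return is at most linear. Progress is slow exactly when some configuration far from the solution has small local losses and nearly agrees across edges.

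#### 1) Removing the condition $\delta<\mu$

**Theorem 2.** *Under Assumptions 2 and 3, for every $\delta\ge0$,*

$$\frac1{\lambda(t)}\le\max\Big\{\frac4{\mu t},\ \frac{(1+2\delta/\mu)^2}{1-\rho^2}\Big\}.$$

*With $\eta=1/(2L)$, local DGD therefore reduces $\mathbb E\,\mathrm{dist}^2$ by a factor $\varepsilon$ in*

$$O\Big(\Big(\frac L{\mu K}+\frac{1+\delta^2/\mu^2}{1-\rho}\Big)\log\frac1\varepsilon\Big)$$

*rounds. Suppose that $3\mu\le\delta\le\sqrt{\mu L}$, and that $W$ is lazy and has an eigenvector $v\perp\mathbf 1$ for $\rho$ with $\|v\|^2=m$ and $\|v\|_\infty\le\sqrt2$. Then the bound on $1/\lambda(t)$ is attained up to a constant, for all $t$.*

Rings, tori and complete graphs with uniform weights have such eigenvectors. Compared with (2), both the condition $\delta<\mu$ and the term $\rho^2L/\mu$ have disappeared. The latter cancels the gain from $K$ unless $\rho$ is small. The price is convexity and smoothness of each $f_i$. Theorem 5 shows that convexity cannot simply be dropped.

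#### 2) A special case: linear regression

Let $f_i(x)=\frac12\|A_ix-b_i\|^2$. Suppose that the rows of all the $A_i$ together are linearly independent, which is the generic case when $d$ exceeds the sample size. Let $\mu$ and $L_f$ be the smallest nonzero and the largest eigenvalue of $\nabla^2f$. Let $V_i$ be the row space of $A_i$, and put

$$\nu=\min\Big\{\big\|\textstyle\sum_iu_i\big\|^2:\ u_i\in V_i,\ \sum_i\|u_i\|^2=1\Big\}\in(0,1].$$

**Theorem 3.** *On every such instance,*

$$\max\Big\{\frac2{\mu t},\frac m{2\nu}\Big\}\le\frac1{\lambda(t)}\le\max\Big\{\frac4{\mu t},\frac{3m}{\nu(1-\rho^2)}\Big\}.$$

*Moreover, any $\delta$ for which Assumption 3 holds satisfies*

$$\nu\le2\delta^2/L_f^2,\qquad\delta^2\ge(m-1)\mu L_f.$$

**Influence of data heterogeneity.** On a well-connected lazy network, $R_{1/2}=\Theta\big(\frac1{\mu\eta K}+\frac m\nu\big)$. Local steps give a linear speedup until the floor $m/\nu$ is reached. The floor is lowest when the agents' data are orthogonal, and it is at least $mL_f^2/(2\delta^2)$. Thus similar Hessians force a high floor.

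The last inequality of the theorem gives $\delta^2/\mu^2\ge L_f/\mu$. For independent samples, bounds in terms of $\delta^2/\mu^2$, such as Theorem 2 and [1, Theorem 4], therefore cannot reveal the gain from local steps.

### B. Separable classification and neural networks

Let $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\varphi(M(x;\xi))$, where $\varphi(s)=\log(1+e^{-s})$ and $M$ is the label times the output of the model. The distributions $\mathcal D_i$ need not be related. Each step uses a fresh minibatch or the exact local gradient, and all agents start from the same point $x_0$.

**Assumption 4.** There are $\gamma>0$ and $u$ with $\|u\|\le1$ such that, for every sample $\xi$, the function $M=M(\cdot\,;\xi)$ is 1-Lipschitz on the ball $\|x-x_0\|\le\varrho$, and on this ball

$$\|\nabla M(x)\|\le1,\qquad\langle\nabla M(x),u\rangle\ge\gamma,\qquad\langle\nabla M(x),x-x_0\rangle\le M(x)+1.$$

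For piecewise linear activations, $\nabla$ denotes the backpropagation gradient. A linear model with $x_0=0$ satisfies the assumption for every $\varrho$, provided the data lie in the unit ball and have margin $\gamma$.

The relevant network parameter is

$$H=m\,\max_{i,j}\ \sup_{v\in\mathbb R^m:\,Q(v)>0}\frac{(v_i-v_j)^2}{Q(v)}.$$

For nonnegative $W$, this is the largest commute time of the random walk $W^\top W$. By (3), $2m\le H\le2m/(1-\rho^2)$. It is $\Theta(m)$ on expanders and $\Theta(m^2)$ on rings.

**Theorem 4 (Separable data).** *Let $\eta\le1$ and $T=\eta KR\ge e$.*

*(a) Let Assumption 4 hold with $\varrho=4\sqrt m\log(T)/\gamma$. Let $p\in(0,1)$ and $R\ge H/(p\gamma^2)$, and choose $r$ uniformly from $\{0,\dots,R-1\}$. With probability at least $1-p$, each agent's model $x=z_r^j$ and the average $x=\bar x_{r+1}$ satisfy*

$$f(x)\le\frac{21\log^2T}{p\gamma^2}\;T^{-1+11\sqrt{H/(p\gamma^2R)}}.$$

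*(b) For every lazy $W$ and $\gamma\le1/4$, there is a linear instance with margin $\gamma$ and one sample per agent such that, starting from $x_0=0$, for all $K$ and all $r\le R$,*

$$f(\bar x_r)\ge\frac1m\,T^{-6\gamma-8\sqrt{\gamma^2R/H}}.$$

**Communication-computation tradeoff.** Fix $R=\lceil500H/(p\gamma^2)\rceil$ and let $K$ grow. The global loss then tends to zero at rate $\tilde O((\eta K)^{-1/2})$ with no further communication.

With $R$ of order $H\log^2(T)/\gamma^2$, the loss is $O(\log^2T/(\gamma^2T))$. This is the standard guarantee for $KR$ steps of centralized gradient descent with the same step size. The sample size does not enter these bounds, and with fresh samples they apply to the population loss.

**Influence of network connectivity.** For small $\gamma$, the exponent of $T$ passes from nearly $0$ to nearly $-1$ as $R$ passes $H/\gamma^2$. This holds on every lazy network.

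Now consider the two-layer network

$$M(x;a,b)=\frac b{\sqrt D}\sum_{s=1}^Dc_s\,\sigma(\langle\theta_s,a\rangle),\qquad x=(\theta_1,\dots,\theta_D),$$

with unit inputs $a$, labels $b=\pm1$ and fixed signs $c_s$.

**Corollary 1.** *Assumption 4, and hence Theorem 4(a), holds in the following cases.*

*(i) $\sigma$ is the leaky ReLU with slope $\alpha\in(0,1]$, the data have linear margin $\gamma/\alpha$, and $\|x_0\|\le1$. The width is arbitrary.*

*(ii) $\sigma$ is the ReLU and there are $N$ samples in total. Some map $v$ into the unit ball satisfies*

$$b\,\mathbb E_{g\sim\mathcal N(0,I)}\big[\langle v(g),a\rangle\mathbf 1\{\langle g,a\rangle>0\}\big]\ge2\gamma$$

*for every sample. Neurons are initialized in independent pairs, each with a common standard Gaussian weight and opposite signs. With $\varrho$ as in Theorem 4(a), the width satisfies $D\ge27\varrho^8+9\varrho^4\log(2N/p')$. In this case the conclusion holds with probability at least $1-p'$ over the initialization.*

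The margin condition in (ii) is the neural tangent margin of [16]. Case (i) does not require the lazy training regime.

### C. PL objectives

Suppose that $f$ is $L$-smooth and Assumption 3 holds with $\delta<\mu$. Then $\|\nabla f_i-\nabla f\|\le(\delta/\mu)\|\nabla f\|$. As in [1], the descent lemma gives

$$f\big(x-\nabla f_i(x)/L\big)\le\big(1-(1-\delta^2/\mu^2)\mu/L\big)f(x).$$

Hence one agent minimizes $f$ with no communication. Above this threshold the situation changes completely.

A *first-order protocol* is any randomized algorithm on the complete graph, with unrestricted messages, in which each agent queries values and gradients of its own loss at most $K$ times between rounds. Its queries and its output have norm at most some $\varrho<\infty$.

**Theorem 5 (Phase transition).** *Let $m$ be even. In both parts, the $f_i$ are $L$-smooth and nonnegative and satisfy Assumption 3.*

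*(a) Let $\delta=\mu$ and $L\ge8\mu$. There is an instance with strongly convex quadratic $f$, and a starting point $x_0$, such that local DGD satisfies*

$$f(\bar x_R)\ge\tfrac12e^{-16\pi\mu R/L}f(x_0)$$

*for every $K$, every $\eta>0$ and every nonnegative $W$.*

*(b) Let $\delta>\mu$. There is $c>0$, depending only on $\delta/\mu$, with the following property. For all $L\ge\mu/c$, $\varepsilon\le c$, $K$ and $\varrho$, there is a random instance, in sufficiently high dimension, on which every first-order protocol with fewer than $c\frac L\mu\log\frac1\varepsilon$ rounds outputs a point with $f(x)>\varepsilon f(0)$ with probability at least $0.99$.*

Part (a) answers the question in [1, Remark 3] negatively under the assumptions made there, even when $\beta=\rho=0$. Part (b) matches the rate of gradient descent with one step per round. So the PL condition, interpolation and restricted similarity cannot explain a gain from local updates once $\delta/\mu$ is a constant larger than one.

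## IV. Proof of the theorems

The usual analysis treats the drift between agents as an error to be kept small. We use instead that both phases of a round reduce the distance to a common solution. The local phase reduces it by the accumulated local losses, and the averaging phase reduces it by $Q$. The lemmas and Corollary 1 are proved in the Appendix.

### A. Proof of Theorem 1

**Lemma 1.** *Let the sampled losses be convex, $L$-smooth and nonnegative, and let $\eta\le1/(2L)$. Condition on $X_r$. Let $V=X_{r,k}$ with $k$ uniform in $\{0,\dots,K-1\}$, and put $\Delta=\mathbb E[tF(V)+Q(Z_r)]$.*

*(a) If $Y$ is consensual and $F(Y)=0$, then $\mathbb E\|X_{r+1}-Y\|^2\le\|X_r-Y\|^2-\Delta$.*

*(b) $\mathbb E\|Z_r-V\|^2\le2t\,\mathbb EF(V)$.*

*(c) If $W$ is lazy, then $\mathbb E\|X_{r+1}-Y\|^2\le\|X_r-Y\|^2+2tF(Y)+Q(Y)$ for every $Y$.*

Write $\lambda=\lambda(t)$.

*Upper bound.* By (3), $Q(V)\le2Q(Z_r)+2\|Z_r-V\|^2$. Part (b) then gives $\mathbb EE_t(V)\le5\Delta$. Averaging does not increase $\mathrm{dist}$, and $\lambda\le1$. Hence

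$$\lambda\,\mathbb E\,\mathrm{dist}^2(X_{r+1})\le2\lambda\,\mathbb E\,\mathrm{dist}^2(V)+2\,\mathbb E\|Z_r-V\|^2\le14\Delta.$$

Apply part (a) with the optimal consensual $Y$ nearest to $X_r$. This gives

$$(1+\lambda/14)\,\mathbb E\,\mathrm{dist}^2(X_{r+1})\le\mathrm{dist}^2(X_r).$$

Since $\log(1+\lambda/14)\ge\lambda/15$, we obtain $R_{1/2}\le\lceil15\log(4)/\lambda\rceil\le22/\lambda$.

*Lower bound.* The case $\lambda=1$ is trivial. Otherwise take any $\lambda'>\lambda$ and a configuration $Y$ with $E_t(Y)<\lambda'\,\mathrm{dist}^2(Y)$. Start from $X_0=Y$. Part (c) gives

$$\mathbb E\|X_R-Y\|^2\le2R\lambda'\,\mathrm{dist}^2(Y).$$

If $\mathbb E\,\mathrm{dist}^2(X_R)\le\frac14\mathrm{dist}^2(Y)$, the triangle inequality in $L^2$ shows that the left side is at least $\frac14\mathrm{dist}^2(Y)$. Thus $R\ge1/(8\lambda')$. Let $\lambda'\downarrow\lambda$. ∎

### B. Proof of Theorem 2

Put $h_i=f_i-f$, $d_i=d(x^i)$ and $s_i=\|x^i-\bar x\|$. Integrating Assumption 3 along a segment gives

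$$|h_i(x^i)-h_i(\bar x)|\le\delta(d_i+s_i/2)s_i.$$

Since $\sum_ih_i(\bar x)=0$,

$$F(X)\ge\sum_i\Big(\frac\mu2d_i^2-\delta d_is_i-\frac\delta2s_i^2\Big)\ge\frac\mu4\sum_id_i^2-\Big(\frac{\delta^2}\mu+\frac\delta2\Big)S(X).$$

The set $\mathcal X^\star$ is convex, so $m\,d(\bar x)^2\le\sum_id_i^2$. Therefore

$$\mathrm{dist}^2(X)\le\frac4\mu F(X)+\Big(1+\frac{2\delta}\mu\Big)^2S(X).$$

The bound on $1/\lambda$ follows from (3), and the round bound follows from Theorem 1.

For tightness, let $s=\delta/(3\mu)\ge1$ and $f_i(x)=\frac\mu2(sx_1-v_ix_2)^2$ on $\mathbb R^2$. Then $\nabla^2f=\mu\,\mathrm{diag}(s^2,1)$ and $\|\nabla^2f_i-\nabla^2f\|_2\le\mu(\sqrt2s+1)\le\delta$. Each $f_i$ has smoothness at most $\mu(s^2+2)\le L$.

The configuration $x^i=(v_i/s,1)$ has $F=0$, $Q=m(1-\rho^2)/s^2$ and $\mathrm{dist}^2\ge m$. So $\lambda\le9\mu^2(1-\rho^2)/\delta^2$. The configuration $x^i=(0,1)$ gives $\lambda\le\mu t/2$. ∎

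### C. Proof of Theorem 3

Fix a minimizer $x^\star$. Let $\mathcal V=\sum_iV_i$, and let $P_i$ be the projection onto $V_i$. By independence, $(u_i)\mapsto\sum_iu_i$ is a bijection onto $\mathcal V$. Its adjoint is $u\mapsto(P_iu)$. The two maps have the same singular values, so

$$\nu=\min\Big\{\sum_i\|P_iu\|^2:\ u\in\mathcal V,\ \|u\|=1\Big\}.\tag{4}$$

*Upper bound on $1/\lambda$.* Let $\bar u$ be the projection of $\bar x-x^\star$ onto $\mathcal V$. By independence, some $z\in\mathcal V$ satisfies $A_iz=A_i(\bar x-x^i)$ for all $i$. Then $P_iz=P_i(\bar x-x^i)$, so (4) gives $\nu\|z\|^2\le S(X)$. Also $A_i(\bar u-z)=A_i(x^i-x^\star)$, so $m\mu\|\bar u-z\|^2\le2F(X)$. Hence

$$\mathrm{dist}^2(X)=m\|\bar u\|^2+S(X)\le\frac4\mu F(X)+\frac{3m}\nu S(X).$$

Now apply (3).

*Lower bound on $1/\lambda$.* A consensual displacement along an eigenvector for $\mu$ gives $\lambda\le\mu t/2$. Next let $u$ attain (4), and put $x^i=x^\star+u-P_iu$. This configuration has $F=0$, $Q\le\nu$ and $\mathrm{dist}^2=m-\nu\ge m/2$. So $\lambda\le2\nu/m$.

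*Bounds involving $\delta$.* Let $v$ be a unit eigenvector of $\nabla^2f$ for $L_f$, and put $y_i=A_i^\top A_iv\in V_i$. The $y_i$ have mean $L_fv$ and lie within $\delta$ of it. Thus

$$\Sigma:=\sum_{i<j}\|y_i-y_j\|^2\le m^2\delta^2.$$

The definition of $\nu$ gives $\Sigma\ge\nu(m-1)\sum_i\|y_i\|^2\ge\nu(m-1)mL_f^2$, which proves the first bound.

The stacked matrix $A$ has full row rank, so $AA^\top\succeq m\mu I$. Hence $\|y_i-y_j\|^2\ge m\mu(\|A_iv\|^2+\|A_jv\|^2)$. Summing gives $\Sigma\ge m^2(m-1)\mu L_f$, which proves the second. ∎

### D. Proof of Theorem 4

Put $\Lambda=\log T\ge1$. Let $\Pi_r$ be the total length of the local steps of all agents in round $r$. The next lemma shows that the total disagreement over the whole run grows only like $\log^2T$.

**Lemma 2.** *In the setting of part (a), on every sample path, all iterates stay in the ball of Assumption 4, and*

$$\eta\sum_{r,k,i}\ell^i_{r,k}(x^i_{r,k})+\sum_rQ(Z_r)\le\frac{7m\Lambda^2}{\gamma^2},\qquad\sum_r\Pi_r\le\frac{4m\Lambda}{\gamma^2}.$$

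*Part (a).* Choose $k$ uniformly as well. Apply Markov's inequality three times. With probability at least $1-p$,

$$F(X_{r,k})\le\frac{21m\Lambda^2}{p\gamma^2T},\qquad Q(Z_r)\le\frac{21m\Lambda^2}{p\gamma^2R},\qquad\Pi_r\le\frac{12m\Lambda}{p\gamma^2R}.$$

Let $\vartheta=H/(p\gamma^2R)\le1$. Apply the definition of $H$ to each coordinate and use $H\ge2m$. For all $i,j$,

$$\|z_r^j-x^i_{r,k}\|\le\sqrt{HQ(Z_r)/m}+\Pi_r\le\Lambda\big(\sqrt{21\vartheta}+6\vartheta\big)\le11\Lambda\sqrt\vartheta.$$

The same bound holds with $z_r^j$ replaced by the average $\bar x_{r+1}$. Since $|\varphi'|\le\varphi$ and $M$ is 1-Lipschitz, $f_i(x)\le e^{\|x-x'\|}f_i(x')$ on the ball. Hence

$$f(x)\le T^{11\sqrt\vartheta}\,F(X_{r,k})/m$$

for each of the stated points $x$.

*Part (b).* Let the pair $i,j$ attain $H$. Choose $v$ with $v_i=1$, $v_j=-1$ and $Q(v)=4m/H$. By the definition of $H$, every $v_l$ is within $2$ of both $v_i$ and $v_j$. Thus $|v_l|\le1$.

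Work in $\mathbb R^3$. Give agents $i$ and $j$ the signed samples $(\frac12,2\gamma,0)$ and $(-\frac12,2\gamma,0)$. Give every other agent $(0,0,1)$. The direction $(0,1,1)/\sqrt2$ has margin at least $\gamma$.

Let $Y$ have rows $\Lambda(2v_l,0,1)$. Then

$$F(Y)\le m/T,\qquad Q(Y)=16m\Lambda^2/H,\qquad\|Y\|^2\le5m\Lambda^2.$$

The losses are convex and $\frac14$-smooth, so Lemma 1(c) gives $\|X_r-Y\|^2\le m\Lambda^2(7+16R/H)$ for $r\le R$. The second column of $Y$ is zero. So the second coordinate $s$ of $\bar x_r$ satisfies $|s|\le\Lambda(3+4\sqrt{R/H})$. By convexity of $\varphi$,

$$f(\bar x_r)\ge\frac2m\varphi(2\gamma s)\ge\frac1me^{-2\gamma|s|}.\qquad∎$$

### E. Proof of Theorem 5

In both parts, half of the agents hold $f_+=f+h$ and the others hold $f_-=f-h$.

*Part (a).* Let $n=L/(4\mu)\ge2$ and $x_0=(1,\sqrt{\mu/L})$. Define

$$f(x)=\frac\mu2x_1^2+\frac L2x_2^2,\qquad h(x)=\mu\int_0^{x_1}z\cos(n\log|z|)\,dz.$$

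Then $f_\pm\ge0$ and $\|\nabla h(x)\|\le\mu\|x\|$. The derivative $\partial_1f_\pm$ is Lipschitz with constant $\mu(2+n)\le L/2$.

If $\eta>2/L$, then $|x_2|$ never decreases, and $f(\bar x_R)\ge f(x_0)/2$.

If $\eta\le2/L$, the local update of $x_1$ is a nondecreasing map. It has a fixed point in every interval $[e^{-2\pi/n}z,z]$ with $z>0$, and its iterates cannot cross a fixed point. So in one round, the smallest first coordinate among the agents shrinks at most by the factor $e^{-2\pi/n}$. This gives $f(\bar x_R)\ge\frac\mu2e^{-4\pi R/n}$, while $f(x_0)=\mu$.

*Part (b).* We use a pair of functions that hide alternate coordinates.

**Lemma 3.** *For $\tau\in(0,0.1]$ and integers $n,B\ge1$, put $J=B(n+1)$. There are smooth $f,h:\mathbb R^J\to\mathbb R$ and $\omega>0$ with the following properties.*

1. *$f$ has a unique zero $x^\star$ and is PL with constant $\mu_0=(1-\tau)^3/(1+\tau)^2$.*
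2. *$\|\nabla h(x)\|\le(1+C\tau)\|x-x^\star\|$, where $C$ is an absolute constant.*
3. *$f\pm h$ are nonnegative and $C_\tau n$-smooth, where $C_\tau$ depends only on $\tau$.*
4. *On the set where $|x_l|<\omega$ for all $l\ge j$, the function $f+(-1)^jh$ does not depend on $x_j,\dots,x_J$.*
5. *If $|x_J|<\omega$, then $f(x)>\tau^{2B}f(0)$.*

Choose $\tau$ so that $(1+C\tau)/\mu_0\le\delta/\mu$, and take

$$n=\Big\lfloor\frac{\mu_0L}{C_\tau\mu}\Big\rfloor,\qquad B=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/\tau)}\Big\rfloor.$$

Both are positive when $c$ is small. Give the agents the losses $\frac\mu{\mu_0}f_\pm(U^\top x)$, where $U\in\mathbb R^{d\times J}$ has uniformly random orthonormal columns $u_1,\dots,u_J$. By properties 1–3, this instance has the required constants.

Consider a protocol with $R\le J-2$ rounds. It has $R+1$ phases of local computation. Treat its output as one more query in the last phase.

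Define an auxiliary run as follows. In phase $r$, each agent holds $f+(-1)^jh$ for exactly one $j\in\{r,r+1\}$. Answer its queries with the columns $u_j,\dots,u_J$ replaced by zero. Earlier phases involve only $u_1,\dots,u_{r-1}$. So this agent's queries in phase $r$ depend only on $u_1,\dots,u_{j-1}$ and the random coins.

Given these, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. Every such query $x$ therefore satisfies

$$\Pr\big(|\langle u_l,x\rangle|\ge\omega\big)\le2e^{-(d-J)\omega^2/(2\varrho^2)}.$$

For large $d$, a union bound shows that none of these events occurs with probability at least $0.99$. In that case, property 4 shows that every auxiliary answer is the true one, so the two runs coincide. The output then has $|\langle u_J,x\rangle|<\omega$, and property 5 gives relative loss larger than $\varepsilon$.

Finally, $J-1\ge Bn\ge c\frac L\mu\log\frac1\varepsilon$ when $c$ is small. ∎

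## V. Conclusions

For convex interpolating problems, one Rayleigh quotient determines the value of local updates. For separable classification, a fixed number of rounds suffices however the data are split. Neither result uses similarity or gradient correction. Under the PL condition alone, local updates lose their worst-case value as soon as the restricted heterogeneity exceeds the PL constant by a fixed factor.

The lower bounds in Theorems 1–4 concern local DGD, and other algorithms can be faster. Theorem 4(a) controls most rounds but not necessarily the last. A last-iterate version, and an analogue of Theorem 1 for gradient tracking, are not established here.

## VI. Appendix

### A. Proof of Lemma 1

A nonnegative $L$-smooth function satisfies $\|\nabla\ell\|^2\le2L\ell$. With convexity and $\eta\le1/(2L)$, this gives, for every $y$,

$$\|x-\eta\nabla\ell(x)-y\|^2\le\|x-y\|^2-\eta\ell(x)+2\eta\ell(y).\tag{5}$$

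Summing over steps and agents and taking expectations,

$$\mathbb E\|Z_r-Y\|^2\le\|X_r-Y\|^2-t\,\mathbb EF(V)+2tF(Y).\tag{6}$$

For consensual $Y$,

$$\|WZ-Y\|^2=\|Z-Y\|^2-Q(Z).\tag{7}$$

Equations (6) and (7) prove (a).

For (b), condition on $k$ and on the history up to $X_{r,k}$. Apply (5) with $y=x^i_{r,k}$ to the remaining steps of agent $i$. The conditional expectation of $\|z_r^i-x^i_{r,k}\|^2$ is then at most $2\eta(K-k)f_i(x^i_{r,k})$.

For (c), diagonalize $W$. For an eigenvalue $w\in[0,1]$, convexity of the square gives

$$(wz-y)^2\le w(z-y)^2+(1-w)y^2\le(z-y)^2+(1-w^2)y^2.$$

Hence $\|WZ-Y\|^2\le\|Z-Y\|^2+Q(Y)$. Combine this with (6). ∎

### B. Proof of Lemma 2

Let $y=x_0+\Lambda u/\gamma$, and let all rows of $Y$ equal $y$. For $x$ in the ball, Assumption 4 gives

$$M(x)+\langle\nabla M(x),y-x\rangle\ge\Lambda-1.$$

The function $\varphi$ is convex and decreasing, and $\varphi(\Lambda-1)\le e/T$. So every sampled loss satisfies $\langle\nabla\ell(x),x-y\rangle\ge\ell(x)-e/T$. Also $\|\nabla\ell\|^2\le\ell$, because $|\varphi'|\le\min\{1,\varphi\}$. For $\eta\le1$, it follows that

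$$\|x-\eta\nabla\ell(x)-y\|^2\le\|x-y\|^2-\eta\ell(x)+2e\eta/T.$$

Sum this inequality and (7) up to any time, assuming that the earlier iterates lie in the ball. Since $\gamma\le1\le\Lambda$, the current configuration $X$ satisfies

$$\|X-Y\|^2+\eta\sum\ell+\sum Q\le m\Big(\frac{\Lambda^2}{\gamma^2}+2e\Big)\le\frac{7m\Lambda^2}{\gamma^2},$$

where the sums run over the past. Each row of $X$ is thus within $(1+\sqrt{7m})\Lambda/\gamma\le\varrho$ of $x_0$. By induction the inequality holds throughout, which proves the first bound. It also gives $\|\bar x_R-x_0\|\le4\Lambda/\gamma$.

Each local step $s$ is a nonnegative combination of vectors $\nabla M$, so $\langle s,u\rangle\ge\gamma\|s\|$. Averaging preserves the mean. Hence

$$\gamma\sum_r\Pi_r\le m\langle\bar x_R-x_0,u\rangle\le4m\Lambda/\gamma.\qquad∎$$

### C. Proof of Corollary 1

In both cases $M$ is 1-Lipschitz, $\|\nabla M\|\le1$, and $\langle\nabla M(x),x\rangle=M(x)$ by homogeneity.

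(i) Let $u_s=c_s\theta^\star/\sqrt D$, where $\theta^\star$ is the unit separator. Since $\sigma'\ge\alpha$, we have $\langle\nabla M,u\rangle\ge\gamma$. The last condition of Assumption 4 follows from $\|x_0\|\le1$.

(ii) Let $\theta^0_s$ be the initial weights. Put $u_s=c_sv(\theta_s^0)/\sqrt D$ and $\kappa=1/(3\varrho^2)\le\gamma/4$. Apply Hoeffding's inequality to the $D/2$ pairs. Except with probability $2Ne^{-D\kappa^2}\le p'$, every sample has two properties:

- $\langle\nabla M(x_0),u\rangle\ge3\gamma/2$;
- at most $2\kappa D$ neurons satisfy $|\langle\theta_s^0,a\rangle|\le\kappa$.

Fix $x$ in the ball, and let $I$ be the set of neurons whose activation on $a$ differs at $x$ and $x_0$. For $s\in I$ we have $|\langle\theta_s^0,a\rangle|\le\|\theta_s-\theta^0_s\|$. At most $\varrho^2/\kappa^2\le\kappa D$ neurons move by more than $\kappa$. Thus $|I|/D\le\varrho^{-2}\le\gamma/2$, and so $\langle\nabla M(x),u\rangle\ge\gamma$.

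Finally, $M(x_0)=0$ by the pairing. Therefore

$$\langle\nabla M(x),x-x_0\rangle-M(x)=\langle\nabla M(x_0)-\nabla M(x),x_0\rangle\le\frac1{\sqrt D}\sum_{s\in I}\|\theta_s-\theta_s^0\|\le\varrho\sqrt{|I|/D}\le1.\qquad∎$$

### D. Proof of Lemma 3

*Construction.* Split the coordinates into consecutive blocks $s=0,\dots,B-1$ of length $n+1$. For $j$ in block $s$, put $g_j=\tau^s$ and $\omega_j=\tau^2g_j/n$. Let $x_j^\star=g_j$ if $j$ is last in its block, and $x_j^\star=\tau g_j/n$ otherwise. Define

$$q_j(z)=\frac{g_j}{2x_j^\star}(z-x_j^\star)^2.$$

Then $\omega_j\le\tau x^\star_j$ and $(q_j')^2\ge2q_j$. Summing a geometric series gives

$$\sum_{k\ge j}q_k(0)\le\frac{g_j^2}{2(1-\tau)}.\tag{8}$$

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth $\chi$ with $|\chi'|\le1$, with $\chi(z)=z$ for $|z|\le\frac14$, and with $\chi(z)=0$ for $|z|\ge1$. Put $G_1=1$ and

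$$G_j=\Gamma(x_{j-1}/\omega_{j-1}),\qquad w_j(z)=\big(1-\Gamma(|z|/\omega_j)\big)\big(q_j(-\omega_j)-q_j(z)\big)\ge0,$$

$$\Theta_j=1-\Gamma\Big(\sum_l\Gamma(2x_l/\omega_j)\Big),\qquad\pi_j(z)=\tau\omega_j\,\chi\big(z/(\tau\omega_j)\big).$$

The sum in $\Theta_j$ runs over the indices $l>j$ in the block of $j$. Finally, set $\omega=\tau\omega_J/4$ and

$$f=\sum_j\big[q_j(x_j)+(1-G_j)w_j(x_j)\big],$$

$$h=\sum_j(-1)^jh_j,\qquad h_j=G_j\Theta_j\big[q_j(0)-q_j(\pi_j(x_j))\big].$$

The first $n$ coordinates of a block take many rounds to discover. The last one keeps the minimizer far away in the meantime.

*Property 1.* We have $f\ge\sum_jq_j(x_j)$ and $f(x^\star)=0$, so the zero is unique. Call $k$ *small* if $|x_k|<\omega_k$.

If $k$ is not small, the $k$-th summand of $f$ equals $q_k(x_k)$, and $\partial_kf=q_k'(x_k)$. This summand is therefore at most $\frac12(\partial_kf)^2$. If $k$ is small, its summand is at most $q_k(-\omega_k)\le(1+\tau)^2q_k(0)$.

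Let $j$ be the first index with $x_j<\omega_j$. If there is none, no index is small and we are done. Otherwise $G_j=1$, and every small index is at least $j$. Put $a=1-x_j/x_j^\star\ge1-\tau$. The $j$-th summand equals $a^2q_j(0)$. Since $\Gamma'\ge0$ and $w_{j+1}\ge0$, we have $\partial_jf\le q_j'(x_j)=-ag_j$. By (8), the summands of $j$ and of the small indices total at most

$$a^2\,\frac{(1+\tau)^2}{(1-\tau)^2}\cdot\frac{g_j^2}{2(1-\tau)}\le\frac{(\partial_jf)^2}{2\mu_0}.$$

Adding the other summands gives $2\mu_0f\le\|\nabla f\|^2$.

*Properties 2 and 3.* All implied constants here are absolute. Since $\Gamma\ge0$ has bounded second derivative, $(\Gamma')^2=O(\Gamma)$. The derivatives of $\Theta_j$ vanish unless its inner sum is at most $1$. Consequently $G_j\Theta_j$ has gradient $O(1/\omega_j)$ and Hessian $O(1/\omega_j^2)$, uniformly in $n$.

The bracket in $h_j$ has size at most $(1+\tau)\tau g_j\omega_j$ and derivative at most $(1+\tau)g_j$ in absolute value. Thus

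$$|h_j|\le(1+\tau)\tau^3g_j^2,\qquad\|\nabla h_j\|\le(1+O(\tau))g_j,\qquad\|\nabla^2h_j\|_2=O(n/\tau^3).$$

Call $j$ *active* if $x_l<\omega_j/2$ for all $l\ge j$ in its block and, when $j>1$, $x_{j-1}>\omega_{j-1}/2$. If $j$ is not active, then $h_j$ and its derivatives vanish at $x$. Each block has at most one active index.

If some index is active, let $j$ be the first. Summing over blocks gives $\|\nabla h\|\le(1+O(\tau))g_j$ and $|h|\le2\tau^3g_j^2$. The last coordinate of the block of $j$ is below $\tau g_j$. Hence $\|x-x^\star\|\ge(1-\tau)g_j$ and $f\ge\frac12(1-\tau)^2g_j^2$. This proves property 2 and $f\pm h\ge0$.

The Hessian of $f$ is tridiagonal with entries $O(g_j/\omega_j)=O(n/\tau^2)$. Each coordinate enters at most two active terms of $h$, so $\|\nabla^2h\|_2=O(n/\tau^3)$. This completes property 3.

*Property 4.* Suppose that $|x_l|<\omega$ for all $l\ge j$.

- For $k>j$, we have $G_k=0$. So $h_k=0$, and the $k$-th summand of $f$ is the constant $q_k(-\omega_k)$.
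- For $k<j$, the coordinates $l\ge j$ enter only through terms $\Gamma(2x_l/\omega_k)$, which vanish.
- For $k=j$, we have $\Theta_j=1$ and $\pi_j(x_j)=x_j$. The $j$-th summand of $f$ plus $h_j$ equals $G_jq_j(0)+(1-G_j)q_j(-\omega_j)$, which does not involve $x_j$.

The coefficient of $h_j$ in $f+(-1)^jh$ is $+1$, so property 4 follows.

*Property 5.* If $|x_J|<\omega$, then $f(x)\ge\frac12(1-\tau)^2\tau^{2(B-1)}$. By (8), $f(0)\le\frac{(1+\tau)^2}{2(1-\tau)}$. The ratio is at least $\mu_0\tau^{2(B-1)}>\tau^{2B}$. ∎
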